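# Nonparametric Quantile Estimation Below the Rademacher Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi, Le, Sears and Smola bound the excess risk of quantile regression by the Rademacher complexity of the function class. We show that this rate can be improved with no assumption on the distribution. For every bounded class we construct an estimator whose excess risk is bounded, up to a constant, by the smaller of their bound and a new packing complexity. The packing complexity is the minimax rate, up to absolute constants, for the Lipschitz class of every metric space at every quantile level $\tau$. For Lipschitz functions on the square, the rate improves from $\sqrt{\log m/m}$ to $\sqrt{\tau(1-\tau)/m}$. We also prove a high probability oracle inequality for their kernel estimator, which gains the optimal factor $\sqrt{\tau(1-\tau)}$ on balls of the kernel space.

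**Keywords:** quantile estimation, Rademacher complexity, minimax rates, Lipschitz functions, kernel methods

## 1. Introduction

Takeuchi et al. (2006) estimate conditional quantiles by minimizing the pinball loss. Their main risk bound, Theorem 6, concerns an empirical risk minimizer $f_\tau$ over a bounded class $\mathcal F$. After scaling the class to $[0,1]$, it states that with probability $1-\delta$

$$R[f_\tau]-\inf_{f\in\mathcal F}R[f]\le c\Big(\mathcal R_m(\mathcal F)+\sqrt{\log(2/\delta)/m}\Big).\tag{1}$$

Here $m$ is the sample size and $\mathcal R_m$ is the Rademacher complexity (Bartlett and Mendelson, 2002).

### 1.1 Motivation

Faster rates are known under conditions on the law of $y|x$ (Steinwart and Christmann, 2011). Without such conditions, (1) looks final: at the median, no estimator with values in $\mathcal F$ improves on it in the worst case (Proposition 8). The best distribution-free bounds we know for Lipschitz classes likewise rest on Rademacher averages, covering numbers or chaining (von Luxburg and Bousquet, 2004; Gaillard and Gerchinovitz, 2015; Gottlieb et al., 2017). Leaving the class is known to help for strongly convex losses (Audibert, 2007), but the pinball loss is piecewise linear. This paper has three aims:

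- To give, for every bounded class, a bound which is never worse than (1) and can be of smaller order in $m$, even at the median (Theorem 3).
- To show that it gives the minimax rate for all Lipschitz classes (Theorem 7).
- To obtain the optimal dependence on $\tau$ for the kernel estimator of Takeuchi et al. itself (Theorem 9).

### 1.2 Notation and Basic Definitions

The observations $(x_i,y_i)$ are iid from an arbitrary distribution. We write

$$l_\tau(u)=\max\{\tau u,(\tau-1)u\},\qquad R[f]=\mathbf E\,l_\tau(y-f(x)),\qquad \nu=\min\{\tau,1-\tau\}.$$

With independent uniform signs $\omega_i$, let $\mathcal R_m(\mathcal F)=\mathbf E\sup_f|\frac2m\sum_i\omega_if(x_i)|$. The letter $c$ denotes positive absolute constants which may change between occurrences.

Until Section 4, $\mathcal F$ is a nonempty class of measurable functions $\mathcal X\to[0,1]$, and suprema over $\mathcal F$ are assumed measurable.

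**Definition 1 (Packing Complexity)** *Let $\rho(x,x')=\sup_{f\in\mathcal F}|f(x)-f(x')|$. For an integer $k\ge1$ put*

$$\Theta_k=\sup\Big(\frac1k\sum_{i=1}^d r_i^2\Big)^{1/2}.$$

*The supremum is over $d\le k$, points $x_1,\dots,x_d$ and radii $r_i\in(0,\frac12]$ with $\rho(x_i,x_j)\ge r_i+r_j$ for $i\ne j$.*

Clearly $1/(2\sqrt k)\le\Theta_k\le1/2$, and $k\Theta_k^2$ is nondecreasing. At constant confidence our bound is $c\nu\Theta_{\lceil\nu m\rceil}$. Chaining charges a region of $\mathcal X$ once at every scale, whereas a packing charges it at one scale only.

### 1.3 Examples

In both examples the new bound is $c\sqrt{\nu\log(4/\delta)/m}$ for every distribution.

#### 1.3.1 LIPSCHITZ FUNCTIONS ON THE SQUARE

Let $\mathcal F$ consist of the 1-Lipschitz functions $[0,1]^2\to[0,1]$. Comparing areas gives $\pi\sum r_i^2\le4$, so $\Theta_k\le c/\sqrt k$. For uniform inputs, $\mathcal R_m$ has order $\sqrt{\log m/m}$. This follows by duality and symmetrization from the matching theorem of Ajtai et al. (1984), which gives that order for the expected transportation distance between the uniform law and its empirical measure.

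#### 1.3.2 HÖLDER FUNCTIONS ON THE INTERVAL

Let $\mathcal F$ consist of the functions $[0,1]\to[0,1]$ with $|f(x)-f(x')|\le|x-x'|^{1/2}$. The open intervals $x_i\pm r_i^2$ are disjoint, so $\Theta_k\le1/\sqrt k$.

For uniform inputs, $\mathcal R_m\ge\log m/(c\sqrt m)$. To see this, place a tent of height $2^{-j/2}$ on each dyadic interval of length $2^{-j}\ge1/m$. After a fixed affine rescaling, every signed sum of these tents lies in $\mathcal F$. Comparing second and fourth moments, each tent $\psi$ has $\mathbf E|\sum_i\omega_i\psi(x_i)|\ge2^{-j}\sqrt m/c$. Now sum over the tents.

## 2. Quantile Estimation

The estimator descends a tree of cells and stops where the data no longer locate the quantile. The risk is nearly linear over an interval there. The estimator can therefore afford larger fine-scale corrections than any member of $\mathcal F$ makes.

### 2.1 Loss Function

Reflecting responses and predictions exchanges $\tau$ and $1-\tau$, so **all proofs assume $\tau=\nu\le1/2$**.

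Let $y'$ be the projection of $y$ onto an interval containing $t$. Then $l_\tau(y-t)=l_\tau(y'-t)+l_\tau(y-y')$. Clipping the responses to $[0,1]$ thus preserves risk differences between $[0,1]$-valued functions, and we assume this has been done. Then $R[0]\le\tau$, and clipping a prediction to $[0,1]$ cannot increase its risk. Lowering a prediction by $d$ costs at most $\tau d$.

Finally, $R[f]=\max_\alpha\mathbf E\,\alpha(x,y)(y-f(x))$, where $\alpha$ ranges over the weakly compact convex set of measurable functions with values in $[\tau-1,\tau]$. Hence the subgradients of $R$ at $f$ are the functionals

$$h\mapsto-\mathbf E\,\alpha(x,y)h(x)\quad\text{with}\quad\alpha(x,y)\in\partial l_\tau(y-f(x)).\tag{2}$$

### 2.2 A Tree of Cells

One *run* of the estimator uses two independent samples of size $n$. Put $k=\lceil\tau n\rceil$. If $\Theta_k=1/2$, the run returns $0$, whose excess risk is at most $2\tau\Theta_k$. So assume $\Theta_k<1/2$, which implies $2\le k\le2\tau n$.

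The following construction is that of Christ (1990). Let $J$ be the largest integer with $32^{-J}>2\Theta_k$. For $0\le j\le J$, a set with mutual $\rho$-distances greater than $32^{-j}$ has fewer than $k$ points. Choose maximal such sets $\mathcal N_0\subseteq\dots\subseteq\mathcal N_J$. Send each $x$ to a nearest point of $\mathcal N_J$, and each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$, breaking ties in a fixed order.

The points whose chain passes through $z\in\mathcal N_j$ form a *cell* of depth $j$ with center $z$. The cells form a finite tree with root $\mathcal X$. Cells of different depths count as different nodes, and $B\prec B_0$ means that $B$ is a strict descendant of $B_0$. For a cell $B$ of depth $j$ put

$$\varepsilon_B=32^{1-j},\qquad p_B=\Pr\{x\in B\},\qquad\sigma_B=\min\big\{\tau p_B,\sqrt{\tau p_B/n}\big\}.$$

The analysis ignores cells with $p_B=0$. Let $\Omega$ be the maximum of $\sum_B\varepsilon_B\sigma_B$ over families of disjoint cells, and let $\mathcal Z=\{\sum_B\theta_B1_B:|\theta_B|\le\varepsilon_B\}$.

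**Lemma 2 (Properties of the Tree)**

1. *$\inf_{\mathcal Z}R\le\inf_{\mathcal F}R+c\tau\Theta_k$.*
2. *$\Omega\le c\tau\Theta_k$.*
3. *Let $\mathcal B$ be a family of cells and $K\ge1$. Suppose that for each $B_0\in\mathcal B$, the members $B\prec B_0$ of any one depth satisfy $\sum\sigma_B\le K\sigma_{B_0}$. Then $\sum_{B\in\mathcal B}\varepsilon_B\sigma_B\le2K\Omega$.*
4. *$\sum_B\varepsilon_B\min\{\tau p_B,1/n\}\le c\Omega$, where the sum is over all cells.*

**Proof** For the first claim, replace $f\in\mathcal F$ on each deepest cell by its value at the center minus $32^{-J}$. Telescoping along centers shows that the result lies in $\mathcal Z$. It lies below $f$ by at most $2\cdot32^{-J}\le128\Theta_k$.

For the second, a cell of depth $j$ contains every $x$ within $32^{-j}/4$ of its center. This is clear for $j=J$. For $j<J$, the chain of $x$ meets $\mathcal N_{j+1}$ within $32^{-j}(1/4+1/31)<32^{-j}/2$ of that center. So the centers of disjoint cells, with radii $\varepsilon_B/256$, are separated as in Definition 1. By Cauchy–Schwarz, the $k$ cells with largest $\varepsilon_B$ contribute at most $256\Theta_k\sqrt{\tau k/n}$. The others have $\varepsilon_B\le256\Theta_k$, and their $\sigma_B$ sum to at most $\tau$.

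For the third, sum a geometric series below each maximal member of $\mathcal B$. The maximal members are disjoint.

For the last, apply claim 3 with $K=1$ to the cells with $\tau np_B\le1$. Give every other cell the *index* $i\ge0$ for which $2^i<n\sigma_B\le2^{i+1}$. Masses of cells with the same index differ by a factor less than 4, so claim 3 applies to each index with $K=4$. Since $1/n\le2^{-i}\sigma_B$, summing over $i$ finishes the proof. ■

### 2.3 The Estimator

The slope of the risk of a constant $t$ on $B$ is the nondecreasing function

$$G_B(t)=\mathbf E\,1_B(x)\big(1\{y<t\}-\tau\big).$$

Let $\hat G_B$ and $\hat p_B$ be the empirical versions of $G_B$ and $p_B$ from the first sample. Let $A\ge100$ be an absolute constant, fixed in Lemma 5. Put

$$a_B=A\sqrt{\tau\hat p_B/n},\qquad t_B^-=\inf\{t:\hat G_B(t)\ge-a_B\},\qquad t_B^+=\sup\{t:\hat G_B(t)\le a_B\}.$$

**Descent** Visit the root with incoming value $0$. At a cell $B$ with incoming value $s$, let $s_B$ be the projection of $q_B=t_B^-+\varepsilon_B$ onto $[s-140\varepsilon_B,s+140\varepsilon_B]$.

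- If $t_B^+-t_B^-\ge2\varepsilon_B$, declare $B$ *stopped*. This includes the case $t_B^-=-\infty$.
- Otherwise visit each child with incoming value $s_B$. If $B$ has depth $J$, predict $s_B-4\varepsilon_B$ on $B$.

This local choice of scale is in the spirit of Lepski et al. (1997), but the threshold has no logarithmic factor.

**Correction** On a stopped cell $B_0$ predict $s_{B_0}+\sum_{B\prec B_0}\hat\theta_B1_B$, with coefficients defined as follows. Suppose $B$ lies $j$ generations below $B_0$. Let $N_B$ count the points of the second sample in $B$, and let $S_B$ count those among them with $y<s_{B_0}$. Put $\psi_B=\mathbf E_{S'}\operatorname{sign}(S_B-S')$, where $S'\sim\mathrm{Bin}(N_B,\tau)$, and

$$\hat\theta_B=\begin{cases}-14\cdot2^j\varepsilon_B\psi_B&\text{if }\tau N_B\ge1,\\-2\varepsilon_B&\text{otherwise.}\end{cases}\tag{3}$$

The total correction at any point is at most $14\varepsilon_{B_0}\sum_{j\ge1}16^{-j}<\varepsilon_{B_0}$ in absolute value. We call the resulting function $\hat h$.

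## 3. Theoretical Analysis

We state the main bound, analyze the two stages, and then give lower bounds.

### 3.1 Bounding the Excess Risk

**Theorem 3** *Let $\tau,\delta\in(0,1)$ and $L=\lceil\log_2(4/\delta)\rceil$. There is an estimator $\hat f$, depending only on $\mathcal F,\tau,\delta$ and the $m$ observations, such that for every distribution, with probability at least $1-\delta$,*

$$R[\hat f]-\inf_{f\in\mathcal F}R[f]\le c\min\Big\{\mathcal R_m(\mathcal F)+\sqrt{L/m},\ \ \nu\,\Theta_{\lceil\nu m/L\rceil}\Big\}.\tag{4}$$

The proof is completed in Section 3.3. It compares $\hat h$ with a minimizer $f^\circ=\sum_B\theta_B^\circ1_B$ of $R$ over the *doubled* class $2\mathcal Z$. Let $\alpha^\circ$ be a subgradient as in (2) certifying optimality, and put $\gamma_B=\mathbf E\,\alpha^\circ1_B$. Then $\gamma_B\theta_B^\circ=2\varepsilon_B|\gamma_B|$, so the subgradient inequality gives

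$$R[f^\circ]+\sum_B\varepsilon_B|\gamma_B|\le\inf_{\mathcal Z}R.\tag{5}$$

The surplus in (5) will pay for part of the estimation error. Define

$$\Gamma_B=\inf_{t}\ \sup_{t<t'<t+2\varepsilon_B}|G_B(t')|,$$

$$X_B=\sup\{|G_B(t)|:\hat G_B(t)\operatorname{sign}G_B(t)\le a_B\},\qquad X_B'=\sup\{|G_B(t)|:\hat G_B(t)G_B(t)\le0\},$$

with $\sup\emptyset=0$. Thus $X_B'\le X_B$, and

$$G_B(t)\le X_B\ \text{ for }t<t_B^+,\qquad G_B(t)\ge-\min\{X_B,\tau p_B\}\ \text{ for }t>t_B^-.\tag{6}$$

In particular, stopped cells have $\Gamma_B\le X_B$. Assign to each visited cell the charge

$$w_B=\begin{cases}X_B'1\{X_B'\ge\Gamma_B\}&\text{if }B\text{ is not stopped},\\X_B&\text{if }B\text{ is stopped and }t_B^->-\infty,\\\min\{X_B,\tau p_B\}&\text{if }t_B^-=-\infty.\end{cases}$$

**Lemma 4 (Risk Decomposition)** *For all samples, $R[\hat h]-R[f^\circ]\le W+T+c\tau\Theta_k$, where*

$$W=272\sum_{B\text{ visited}}\varepsilon_Bw_B,\qquad T=\sum_{B_0\text{ stopped}}\ \sum_{B\prec B_0}\Big(G_B(s_{B_0})\hat\theta_B+2\varepsilon_B|G_B(s_{B_0})|\Big).$$

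**Proof** We transform $f^\circ$ into $\hat h$ along the descent. On entering $B$ with incoming value $s$, the current function on $B$ will have the form $b+g$. Here $b$ is a constant with $|b-s|\le130\varepsilon_B$, and $g=\sum_{B'\prec B}\theta^\circ_{B'}1_{B'}$. This holds at the root. Dropping the subscript $B$ where convenient, we have $|g|\le\varepsilon/15$ and $|b-s_B|\le270\varepsilon$.

*Cells which are not stopped.* Replace $b$ by its projection onto $[s_B-4\varepsilon,s_B+4\varepsilon]$. The invariant passes to the children because $4\cdot32+2=130$.

Suppose $b$ moves down. Then $s_B\ge q$, since otherwise $s_B=s+140\varepsilon>b$. During the move the function stays above $q+3.5\varepsilon$, so the slope of the risk is at least $G(q+3.5\varepsilon)$. If this is nonnegative, the move costs nothing. Otherwise $G<0<\hat G$ on $[q+1.5\varepsilon,q+3.5\varepsilon]$, because $t^+<q+\varepsilon$. Then $\Gamma\le X'$, and the cost is at most $270\varepsilon X'$. An upward move is treated in the same way, using $[q-3.5\varepsilon,q-1.5\varepsilon]$, which lies below $t^-$.

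At depth $J$, the final lowering to $s_B-4\varepsilon$ costs at most $c\tau\Theta_k$ over all cells together.

*Stopped cells.* Put $t=s_B$. For every $v$,

$$l_\tau(y-v)=l_\tau(y-t)+(1\{y<t\}-\tau)(v-t)+D(v),$$

where $D(v)=(v-y)_+$ if $y\ge t$, and $D(v)=(y-v)_+$ otherwise. Replacing $b+g$ by $\hat h$ therefore costs at most the contribution of this cell to $T$, plus

$$G(t)(t-b)+\mathbf E\,1_B\big[D(\hat h)-D(b+g)\big].\tag{7}$$

Note that $D(\hat h)\le\varepsilon1\{|y-t|<\varepsilon\}$. There are three cases.

If $t=q$, then $|G|\le X$ on $(t-\varepsilon,t+\varepsilon)$ by (6). So (7) is at most $270\varepsilon X+2\varepsilon X$.

If $t<q$, then $t-b\ge10\varepsilon$. Responses in $(t-\varepsilon,t)$ satisfy $D(b+g)\ge\varepsilon\ge D(\hat h)$. Responses in $[t,t+\varepsilon)$ have mass $G(t+\varepsilon)-G(t)$. As $t+\varepsilon<t^+$, expression (7) is at most

$$G(t)(t-b-\varepsilon)+\varepsilon G(t+\varepsilon)\le270\varepsilon X.$$

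If $t>q$, which includes $t^-=-\infty$, the symmetric argument bounds (7) by

$$-G(t)(b-t-\varepsilon)-\varepsilon G(t-\varepsilon)\le270\varepsilon\min\{X,\tau p\}.\qquad■$$

### 3.2 The Cost of the Descent

**Lemma 5** *If $A$ is a sufficiently large absolute constant, then $\mathbf EW\le c\Omega+\frac14\sum_B\varepsilon_B|\gamma_B|$.*

**Proof** Call $B$ *light* if $\tau np_B\le A^2$, and *heavy* otherwise.

*Light cells.* If $t^->-\infty$, then $a<\tau\hat p$, so the number $N$ of first-sample points in $B$ satisfies $\tau N>1$. In that case $\hat G(t)\le a$ forces $t$ to be at most the $\lceil2\tau N\rceil$-th smallest response in $B$. Given $N$, the conditional probability within $B$ of lying strictly below this response has mean at most $\lceil2\tau N\rceil/(N+1)\le3\tau$. Since also $G\ge-\tau p$, the expected charge is at most $4\tau p\le4A^2\min\{\tau p,1/n\}$. By Lemma 2, light cells contribute at most $cA^2\Omega$.

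*Tails for heavy cells.* Here $n\sigma>A$ and $\tau p=n\sigma^2>A\sigma$. Fix $t$ with $G(t)>v\ge2A\sigma$. Since $a\le A\sigma(1+\hat p/p)/2$, the event $\hat G(t)\le a$ forces the empirical mean of

$$1_B(x)\big(1\{y<t\}-\tau-A\sigma/(2p)\big)$$

to fall at least $G(t)/2$ below its expectation. This variable is bounded by 1 and has second moment at most $G(t)+3\tau p$. By Bernstein's inequality the event has probability at most $e^{-v/(c\sigma)}$.

These events are nested in $t$, so the same bound holds for their union. Negative values of $G$ are treated with the opposite sign of $A\sigma/(2p)$. Thus $\Pr\{X>v\}\le2e^{-v/(c\sigma)}$ for $v\ge2A\sigma$. Replacing $a$ by zero gives the same bound for $X'$ and all $v\ge\sigma$. Hence $Y_B=\max\{X_B',X_B1\{X_B>2A\sigma_B\}\}$ satisfies

$$\mathbf EY_B^2\le c_0\sigma_B^2,\qquad w_B\le Y_B1\{Y_B\ge\Gamma_B\}+2A\sigma_B1\{B\text{ stopped}\},\tag{8}$$

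with $c_0$ independent of $A$. Stopped cells are disjoint, so the last term contributes at most $cA\Omega$. For the first term we divide the heavy cells into three groups.

*Group 1: $\Gamma_B\ge A\sigma_B/4$ and $|\gamma_B|\ge\Gamma_B/2$.* By (8),

$$\mathbf EY_B1\{Y_B\ge\Gamma_B\}\le c_0\sigma_B^2/\Gamma_B\le32c_0|\gamma_B|/A^2.$$

Fix $A\ge100$ with $272\cdot32c_0/A^2\le1/4$. This group then contributes at most $\frac14\sum_B\varepsilon_B|\gamma_B|$.

*Group 2: $\Gamma_B\ge A\sigma_B/4$ and $|\gamma_B|<\Gamma_B/2$.* Let $B_0$ belong to this group. Choose an open interval of length $2\varepsilon_{B_0}$ on which $|G_{B_0}|\le2\Gamma_{B_0}$. The values of $f^\circ$ on $B_0$ span an interval of length at most $2\varepsilon_{B_0}/15$. So the first interval contains a point $t_0$ at distance more than $\varepsilon_{B_0}/2$ from the second.

Suppose $t_0$ lies above. For $t>\sup_{B_0}f^\circ$, the function $1\{y<t\}-\tau+\alpha^\circ$ is nonnegative on $B_0$ and nondecreasing in $t$. For $B\prec B_0$ and $t\in(t_0-2\varepsilon_B,t_0)$, this gives

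$$0\le G_B(t)+\gamma_B\le G_B(t_0)+\gamma_B.$$

If $B$ is in the group, it follows that $\Gamma_B\le2|G_B(t_0)+\gamma_B|$. If $t_0$ lies below, the function is nonpositive, and $(t_0,t_0+2\varepsilon_B)$ gives the same conclusion. In either case the function has one sign on $B_0$. So the members $B\prec B_0$ of any one depth satisfy

$$\sum_B\Gamma_B\le2|G_{B_0}(t_0)+\gamma_{B_0}|\le5\Gamma_{B_0}.$$

For each $i\ge0$, claim 3 of Lemma 2 now applies with $K=10$ to the members with $2^i\le\Gamma_B/\sigma_B<2^{i+1}$. They have $\mathbf EY_B1\{Y_B\ge\Gamma_B\}\le c_02^{-i}\sigma_B$. Summing over $i$ gives $c\Omega$.

*Group 3: $\Gamma_B<A\sigma_B/4$.* For such a cell fix an interval $(t_1,t_2)$ of length $2\varepsilon$ on which $|G|\le A\sigma/4$. Suppose the cell is visited and not stopped. Then either $\hat p<p/4$, or $a\ge A\sigma/2$ and $|\hat G|>a$ somewhere in that interval. Consequently one of the three functions

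$$-\tau1_B,\qquad-1_B(1\{y\le t_1\}-\tau),\qquad1_B(1\{y<t_2\}-\tau)$$

has empirical mean at least $A\sigma/4$ above its expectation. Each of these functions $g$ satisfies $|g|\le1$ and $\mathbf E|g|\le3n\sigma^2$.

Consider $r$ nested cells of this group with distinct indices, as defined in the proof of Lemma 2. Write $\sigma_1>\dots>\sigma_r$ for their values of $\sigma_B$. Choose one function $g_i$ for each, and put $h=\sum_ig_i/(n\sigma_i)$. Then $|h|\le4/A\le1$, and

$$n\mathbf Eh^2\le6\sum_{i\le j}\sigma_j/\sigma_i\le18r.$$

Using $e^u\le1+u+u^2$ for $|u|\le1$, the centered sum of $h$ over the sample has exponential moment at most $e^{18r}$. A union bound over the $3^r$ choices shows that the descent passes through all $r$ cells with probability at most $(3e^{18-A/4})^r\le4^{-r}$.

Say that a member $B$ has *rank* $r$ if $B$ and its ancestors in the group have $r+1$ distinct indices. By Cauchy–Schwarz, $\mathbf EY_B1\{B\text{ visited}\}\le c2^{-r}\sigma_B$. Nested members of equal rank have equal index, so claim 3 of Lemma 2 applies to each rank with $K=4$. Summing over $r$ gives $c\Omega$. ■

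### 3.3 The Gain from the Correction

**Lemma 6** $\mathbf ET_+\le c\Omega$.

**Proof** Condition on the first sample, and write $G_B$ for $G_B(s_{B_0})$.

If $\tau N_B<1$, the term of $B$ in $T$ is at most $4\varepsilon_B\tau p_B$. Since $\mathbf E(N_B+1)^{-1}\le1/(np_B)$, this case has probability at most $2/(\tau np_B)$. By claim 4 of Lemma 2, these terms contribute at most $c\Omega$.

Call the other cells *active*. Fix $j$. The cells lying $j$ generations below stopped cells are disjoint. Given their counts, the variables $S_B\sim\mathrm{Bin}(N_B,\pi_B)$ are independent, where $G_B=p_B(\pi_B-\tau)$. Condition on these counts, and for an active cell put

$$b=p\sqrt{\tau(1-\tau)/N},\qquad\eta=|G|/b,\qquad v=\mathbf E[\psi\operatorname{sign}G].$$

We claim that

$$v\ge\tfrac17\min\{1,\eta\},\qquad\eta\operatorname{Var}\psi\le cv.\tag{9}$$

The likelihood ratio between $(S,S')$ and $(S',S)$ is a power with exponent $S-S'$. Hence $v$ is their total variation distance. It is at least the distance between $\mathrm{Bin}(N,\pi)$ and $\mathrm{Bin}(N,\tau)$.

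Let $\mathcal L$ be the likelihood ratio of these two laws, let $\mathbf E_0$ refer to the second, and let $U$ be the count standardized under $\mathbf E_0$. For $\eta\le1$,

$$|\mathbf E_0(\mathcal L-1)U|=\eta,\qquad\mathbf E_0(\mathcal L-1)^2=(1+\eta^2/N)^N-1\le2\eta^2,\qquad\mathbf E_0U^4\le5.$$

Two applications of Cauchy–Schwarz give

$$\eta^2\le\mathbf E_0|\mathcal L-1|\cdot\mathbf E_0|\mathcal L-1|U^2\le2v\sqrt{10}\,\eta.$$

Together with monotonicity in $\pi$, this proves the first part of (9). The second part follows for $\eta\le1$ because $|\psi|\le1$. For $\eta>1$, Chebyshev's inequality and $\tau N\ge1$ give

$$\operatorname{Var}\psi\le2(1-v)\le\frac{4(\pi+\tau)}{N(\pi-\tau)^2}\le\frac c\eta.$$

Now put $\mu_B=-\mathbf EG_B\hat\theta_B=14\cdot2^j\varepsilon_B|G_B|v$. By (9),

$$2\varepsilon_B|G_B|-\mu_B/2\le\varepsilon_Bb_B\big(2\eta-2^j\eta\min\{1,\eta\}\big)\le2^{-j}\varepsilon_Bb_B,\tag{10}$$

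and $\operatorname{Var}(G_B\hat\theta_B)\le c2^j\varepsilon_Bb_B\mu_B$. Independence and the inequality $(u-a)_+\le u^2/(4a)$ yield

$$\mathbf E\Big(\sum_B(G_B\hat\theta_B+\mu_B)-\tfrac12\sum_B\mu_B\Big)_+\le c2^j\max_B\varepsilon_Bb_B.\tag{11}$$

If $\sum_B\mu_B=0$, all $G_B$ vanish and (11) is trivial.

Finally, average over the counts. We have $\mathbf Eb_B^21\{B\text{ active}\}\le2\sigma_B^2\le2p_B\sigma_{\mathcal X}^2$. So the terms (10) sum to at most $c2^{-j}\Omega$ in expectation. The right side of (11) has mean at most $c16^{-j}\varepsilon_{\mathcal X}\sigma_{\mathcal X}\le c16^{-j}\Omega$. Sum over $j$. ■

The factor $2^{-j}$ in (10) is what removes the sum over fine scales.

**Proof of Theorem 3** Apply Markov's inequality to Lemmas 5 and 6. With probability at least $1/2$, both $W\le c\Omega+\sum_B\varepsilon_B|\gamma_B|$ and $T\le c\Omega$ hold. By (5) and Lemmas 2 and 4, one run therefore satisfies

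$$\Pr\Big\{R[\hat h]-\inf_{\mathcal F}R\le c\tau\Theta_{\lceil\tau n\rceil}\Big\}\ge1/2.\tag{12}$$

If $\tau m<8L$, return $0$. Its excess risk is at most $\tau$, which is within a constant factor of being below both terms in (4).

Otherwise make $L$ independent runs with $n=\lfloor m/(8L)\rfloor$, and clip them to $[0,1]$. One of them achieves the bound in (12), except with probability $\delta/4$. Monotonicity of $k\Theta_k^2$ gives $\Theta_{\lceil\tau n\rceil}\le c\Theta_{\lceil\tau m/L\rceil}$.

Add two candidates: the function $0$, and an empirical risk minimizer, to accuracy $1/m$, on another $\lfloor m/4\rfloor$ observations. By (1) and monotonicity of $m\mathcal R_m$, the latter achieves the first bound in (4), except with probability $\delta/4$.

Return the candidate with least loss on the remaining observations, of which there are at least $m/2$. By Bernstein's inequality, except with probability $\delta/4$, every candidate $f$ has empirical risk within $c(\sqrt{R[f]L/m}+L/m)$ of $R[f]$. The best candidate has risk at most $\tau$, so selection costs at most $c\sqrt{\tau L/m}$. Since $\Theta_k\ge1/(2\sqrt k)$, both terms in (4) absorb this cost. ■

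### 3.4 Lower Bounds

The next proof uses Assouad's method and the two-point method (see Tsybakov, 2009).

**Theorem 7 (Minimax Rate)** *Let $\mathcal F$ be the class of all 1-Lipschitz functions from a metric space to $[0,1]$, and consider any estimator.*

1. *For some distribution, its excess risk is at least $\nu\Theta_{\lceil\nu m\rceil}/c$ with probability at least $1/8$.*
2. *If $e^{-\nu m}\le\delta\le1/16$, then for some distribution its excess risk is at least $\sqrt{\nu\log(1/\delta)/m}/c$ with probability at least $\delta$.*

**Proof** Put $k=\lceil\tau m\rceil$ and take points and radii as in Definition 1. Give $x_i$ the mass $p_i=1/(2d)+r_i^2/(2\sum_jr_j^2)$, and set $\eta_i=1/(8\sqrt{kp_i})\le1/2$. For a sign vector $\omega$, let the response at $x_i$ be $\frac12-r_i$ with probability $\tau(1-\eta_i\omega_i)$, and $\frac12+r_i$ otherwise.

The optimal predictions $\frac12+\omega_ir_i$ extend to a member of $\mathcal F$ by Lipschitz extension. Clipping $\hat f(x_i)$ to the interval between the two responses can only help. The excess risk is then

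$$\tau\sum_ip_i\eta_i\big|\hat f(x_i)-\tfrac12-\omega_ir_i\big|\le2V,\qquad V=\tau\sum_ip_i\eta_ir_i\ge\frac{\tau}{8\sqrt2}\Big(\frac1k\sum_ir_i^2\Big)^{1/2}.$$

Changing $\omega_i$ changes the law of the sample by at most $16mp_i\tau\eta_i^2\le1/4$ in relative entropy, hence by at most $1/2$ in total variation. For uniform $\omega$ the mean excess risk is therefore at least $V/2$. So the excess risk is at least $V/4$ with probability at least $1/8$.

For the second claim use one input, with $y\in\{0,1\}$, $\Pr\{y=0\}=\tau(1\pm\eta)$ and $16m\tau\eta^2=\log(1/(4\delta))$. When two laws have relative entropy at most $H$, every test errs under one of them with probability at least $e^{-H}/4$. Here this equals $\delta$. A prediction on the wrong side of $1/2$ costs at least $\tau\eta/2$. ■

It is necessary to leave the class. The following argument is known (see Rakhlin and Sridharan, 2014), and we include it for comparison.

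**Proposition 8** *Let $\tau=1/2$ and $0\in\mathcal F$. For every input law, $\mathcal R_m(\mathcal F)/64$ is a lower bound on the worst-case expected excess risk of every estimator with values in $\mathcal F$.*

**Proof** Put $r(m)=\sup_{x_1,\dots,x_m}\mathbf E\sup_f\sum_i\omega_if(x_i)$. Then $r$ is nondecreasing and $\mathcal R_m\le4r(m)/m$. Repeating each input eight times gives $r(8m)\ge2r(m)$, by Jensen's inequality and $\mathbf E|\omega_1+\dots+\omega_8|\ge2$.

Take the uniform law on $8m$ pairs $(x_i,(1+\omega_i)/2)$ with random signs. The excess risk is

$$\frac1{16m}\Big(\sup_f\sum_i\omega_if(x_i)-\sum_i\omega_i\hat f(x_i)\Big).$$

Unsampled indices contribute zero to the mean of the last sum, and sampled indices contribute at most $r(m)$. Optimizing the inputs proves the claim. ■

## 4. The Kernel Estimator

For balls of a kernel space the order $m^{-1/2}$ in (1) is correct, but the dependence on $\tau$ is not. Let $\phi$ be a measurable map into a separable Hilbert space with $\|\phi(x)\|\le1$. Takeuchi et al. (2006) minimize

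$$\frac1m\sum_{i=1}^ml_\tau(y_i-f(x_i))+\frac\lambda2\|w\|^2\quad\text{over}\quad f=\langle w,\phi\rangle+b.\tag{13}$$

The distribution-free estimation term for regularized Lipschitz losses is $\log(1/\delta)/(\lambda m)$ (Sridharan et al., 2008). We multiply it by $\nu$. Levy et al. (2020) obtained the corresponding dependence on the level, in expectation, for stochastic gradient methods for conditional value at risk. The new point here is that the solution of (13) attains it with high probability. Notation in this section is independent of Sections 2.2–3.

**Theorem 9** *Suppose $|y|\le C$, $\lambda>0$ and $1\le s=\lceil\log(1/\delta)\rceil\le\nu m$. With probability at least $1-\delta$, a measurable minimizer $\hat f$ of (13) satisfies*

$$R[\hat f]\le\min_{w,b}\Big\{R[f]+\frac\lambda2\|w\|^2\Big\}+c\Big(\frac{\nu s}{\lambda m}+C\sqrt{\frac{\nu s}m}\Big).$$

The proof combines stability (Bousquet and Elisseeff, 2002) with moments computed from additional observations. Hanneke and Kontorovich (2026) use the latter device for hard-margin classification, with a different counting argument.

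### 4.1 Adding Observations

Put $\Lambda=\lambda m$ and $S=\{1,\dots,m\}$, and draw $s$ further observations. For $I\subseteq\{m+1,\dots,m+s\}$ and $T=S\cup I$, let $f_T=\langle w_T,\phi\rangle+b_T$ minimize $\sum_{i\in T}l_\tau(y_i-f(x_i))+\Lambda\|w\|^2/2$, with $f_S=\hat f$.

Let $\alpha^T$ be the dual solution of least Euclidean norm, which is equivariant under permutations. It satisfies

$$\alpha_i^T\in\partial l_\tau(y_i-f_T(x_i)),\qquad\sum_i\alpha_i^T=0,\qquad\Lambda w_T=\sum_i\alpha_i^T\phi(x_i).\tag{14}$$

Hence $\sum_i|\alpha_i^T|\le2\tau|T|$. Moreover, at most $\tau|T|$ responses lie strictly below $f_T$, and at least $\tau|T|$ lie weakly below it.

Write $r_i^T=y_i-\langle w_T,\phi(x_i)\rangle$ and $u=\hat f(x)-y$. Let $P$ denote expectation over a fresh observation, and let $\|\cdot\|_s$ be the $L^s$ norm over the samples.

**Lemma 10** *With $a=\sum_{j\in I}|\alpha_j^T|$, we have $\|w_T-w_S\|\le2a/\Lambda$. Moreover, with $\gamma=4s/\Lambda$,*

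$$\big\|P\min\{u_+,\gamma\}\big\|_s\le c\tau s/\Lambda.$$

**Proof** Put $v=w_T-w_S$ and $e_i=f_T(x_i)-f_S(x_i)$. Put $\Delta_i=\alpha_i^T-\alpha_i^S$, where $\alpha_i^S=0$ on $I$. Monotonicity of subgradients gives $\Delta_ie_i\le0$ on $S$.

If $|b_T-b_S|\le\|v\|$, then $\Lambda\|v\|^2=\sum_i\Delta_ie_i\le2a\|v\|$. Otherwise all $e_i$ have the same strict sign, so the $\Delta_i$ with $i\in S$ have one sign. Then $\sum_{i\in S}|\Delta_i|\le a$ by (14), and again $\Lambda\|v\|\le2a$.

For the second claim put $t_j=\min\{s,\Lambda(\hat f(x_j)-y_j)_+/4\}$ for $j>m$. Call $j\in T$ *low* if at most $\tau m+s$ indices $i\in T$ satisfy $r_i^T\le r_j^T$. Suppose $j\in I$ and $t_j>a$. Then $\hat f(x_j)-y_j>2\|v\|$, so every $i\in S$ with $r_i^T\le r_j^T$ lies strictly below $\hat f$. Thus $j$ is low.

At most $\tau m+s$ indices are low. So the weights $\beta_j^T=|\alpha_j^T|+1\{j\text{ low}\}$ have average at most $4\tau$. Define

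$$Z(\emptyset)=1,\qquad Z(I)=\sum_{j\in I}\beta_j^{S\cup I}Z(I\setminus\{j\}).$$

For the full set $I$, exchangeability gives

$$\mathbf EZ(I)=s!\,\mathbf E\prod_{j=m+1}^{m+s}\beta_j^{\{1,\dots,j\}}\le s!(4\tau)^s.$$

Indeed, condition successively on the unordered first $j$ observations and all later ones. Factor $j$ then has mean at most $4\tau$, and the later factors are determined.

Suppose all $t_j>0$, and round them down to powers of two, allowing negative exponents. Let $n_d(I)$ count the indices in $I$ with rounded value $d$, and put

$$V(I)=\prod_d\prod_{i=1}^{n_d(I)}\min\{d,i\}.$$

We prove $Z\ge V$ by induction. Let $d$ be the largest rounded value in $I$.

- If $a\ge d$, the weights on $I$ sum to at least $d$, and deleting any index divides $V$ by at most $d$.
- If $a<d$, all $n_d(I)$ indices of value $d$ are low, and deleting one of them divides $V$ by at most $n_d(I)$.

Either case gives $Z(I)\ge V(I)$.

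For $d\ge2$ we have $\prod_i\min\{1,i/d\}\ge d!/d^d\ge e^{-d}$, and for $d\le1$ this product is 1. The possible values of $d$ sum to at most $2s$. So $V(I)\ge e^{-2s}\prod_j(t_j/2)$, and therefore $\mathbf E\prod_jt_j\le(8e^2\tau s)^s$. Given the first $m$ observations, the $t_j$ are iid with mean $\frac\Lambda4P\min\{u_+,\gamma\}$. This proves the claim. ■

### 4.2 Bounding the Risk

**Proof of Theorem 9** The regularized population risk is convex, continuous and coercive, so it has a minimizer $f^\circ=\langle w^\circ,\phi\rangle+b^\circ$. By (2) there is $\alpha^\circ\in\partial l_\tau(y-f^\circ(x))$ with $P\alpha^\circ=0$ and $P\alpha^\circ\phi=\lambda w^\circ$. In particular $P(\alpha^\circ)^2\le\tau$, $\lambda\|w^\circ\|\le1$ and $|b^\circ|\le M:=C+\|w^\circ\|$.

Define the nonnegative convex loss $D_f=l_\tau(y-f(x))-\alpha^\circ(y-f(x))$. Then $R[\hat f]=R[f^\circ]+PD_{\hat f}-\lambda\langle w^\circ,w_S-w^\circ\rangle$. Consequently

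$$R[\hat f]-R[f^\circ]-\frac\lambda2\|w^\circ\|^2\le PD_{\hat f}+\lambda\|w_S-w^\circ\|^2-\frac\lambda4\|w^\circ\|^2.\tag{15}$$

Since $D_{\hat f}=(1-\tau+\alpha^\circ)u_++(\tau-\alpha^\circ)(-u)_+$, we have

$$PD_{\hat f}\le P\min\{u_+,\gamma\}+\tau\gamma+PD',\tag{16}$$

where $D'=(1-\tau+\alpha^\circ)(u-\gamma)_++(\tau-\alpha^\circ)(-u-\gamma)_+$. Note that $D'\le D_f$ whenever $\|f-\hat f\|_\infty\le\gamma$.

Let $T$ contain all $m+s$ indices. Let $b_-$ and $b_+$ be the order statistics of $(r_i^T)$ of ranks $\lceil\tau m\rceil$ and $\lfloor\tau m\rfloor+s+1$. Lemma 10 gives $\|w_T-w_S\|\le\gamma/2$. By the counts following (14), $b_T$ lies in $[b_-,b_+]$, and $b_S$ lies within $\gamma/2$ of this interval. By convexity,

$$D'\le H:=D_{\langle w_T,\phi\rangle+b_-}+D_{\langle w_T,\phi\rangle+b_+}.$$

The function $H$ depends symmetrically on the observations in $T$. Write $H_i$ for its value at observation $i$. Exchangeability and Maclaurin's inequality give

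$$\mathbf E(PD')^s\le\mathbf E\prod_{j>m}H_j\le\mathbf E\Big(\frac1m\sum_{i\in T}H_i\Big)^s.\tag{17}$$

To bound this sum, put

$$v=w_T-w^\circ,\qquad\zeta=\sum_{i\in T}\alpha_i^\circ\phi(x_i)-\Lambda w^\circ,\qquad\zeta_0=\sum_{i\in T}\alpha_i^\circ,\qquad Y=\|\zeta\|+|\zeta_0|+s.$$

Since $(\alpha_i^T-\alpha_i^\circ)(y_i-f^\circ(x_i))\le0$, equations (14) imply

$$\sum_iD_{f_T}(x_i,y_i)\le\sum_i(\alpha_i^T-\alpha_i^\circ)(f^\circ-f_T)(x_i)=-\Lambda\|v\|^2+\langle\zeta,v\rangle+\zeta_0(b_T-b^\circ).$$

On $(b_-,b_+)$, the slope of $b\mapsto\sum_iD_{\langle w_T,\phi\rangle+b}(x_i,y_i)$ is at most $s+|\zeta_0|$ in absolute value. Also $|b_\pm|\le M+\|v\|$. Hence $\sum_iH_i+2\Lambda\|v\|^2\le4Y\|v\|+6MY$, and so

$$\sum_iH_i+\Lambda\|v\|^2\le4Y^2/\Lambda+6MY.\tag{18}$$

Independent centered Hilbert-valued variables $\xi_i$ with $\|\xi_i\|\le2$ satisfy $\|\sum_i\xi_i\|_r\le c\big((r\sum_i\mathbf E\|\xi_i\|^2)^{1/2}+r\big)$ for $r\ge2$ (Pinelis, 1994). Since $\|\mathbf E\zeta\|\le s\le\tau m$, this gives $\|Y\|_{2s}\le c\sqrt{\tau ms}$.

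Combine (16)–(18) with Lemma 10 and $\|w_S-w^\circ\|\le\|v\|+2s/\Lambda$. We obtain

$$\big\|PD_{\hat f}+\lambda\|w_S-w^\circ\|^2\big\|_s\le c\big(\tau s/\Lambda+M\sqrt{\tau s/m}\big).$$

By Markov's inequality, this variable exceeds $e$ times the bound with probability at most $e^{-s}\le\delta$. Substitute in (15), and absorb the term in $\|w^\circ\|\sqrt{\tau s/m}$ into $-\lambda\|w^\circ\|^2/4$ at the cost $c\tau s/(\lambda m)$. ■

**Example** Let $\mathcal F=\{\langle w,\phi\rangle:\|w\|\le C\}$, with arbitrary responses. Clip responses and predictions to $[-C,C]$, and take $\lambda=\sqrt{\nu s/m}/C$. The excess risk is at most $cC\sqrt{\nu s/m}$, compared with $cC\sqrt{s/m}$ from (1). If $\|\phi(x)\|=1$ for some $x$, the two-point argument of Theorem 7 shows that this is optimal for $\delta\le1/16$.

## 5. Discussion and Extensions

At any fixed $\delta<1/8$, Theorems 3 and 7 identify $\nu\Theta_{\lceil\nu m\rceil}$ as the minimax rate for every Lipschitz class. In the two examples it is smaller than (1) by factors of order at least $\sqrt{\log m/\nu}$ and $\log m/\sqrt\nu$. Theorem 9 gives the optimal rate for kernel balls with the original quadratic program.

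**Leave-One-Out Prediction** Dughmi et al. (2024) ask whether agnostic learning and leave-one-out prediction on a worst-case sample are essentially equivalent. At the median, random labels force a leave-one-out excess loss of at least $r(m)/(2m)$, in the notation of Proposition 8. For the class of Section 1.3.2, the two errors therefore differ by an unbounded factor. Their formal notion of equivalence also allows additive polynomial terms in the sample size, which this example does not exclude.

**Future Work** For general $\mathcal F$, Theorem 3 is only an upper bound, and its second term may exceed its first. We have shown its dependence on $\delta$ to be optimal for Lipschitz classes with $\Theta_k$ of order $k^{-1/2}$, but not in general. The constants are large, and both estimators use $\delta$ in their tuning. It remains open whether the logarithm also disappears for smoothness $D/2$ in dimensions $D\ge3$, where constants on cells would have to be replaced by polynomials.
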